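# Momentum-Based Training of Quantum Circuits with Optimal Shot Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of training a variational quantum circuit is measured in shots. A measurement outcome cannot be replayed at a second parameter value, and its likelihood is not available for reweighting, so the usual variance reduction techniques do not apply. The standard guarantee for reaching an $\epsilon$-stationary point with $d$ parameters is $O(d^2\epsilon^{-4})$ shots. We show that for geometrically local circuits of polylogarithmic depth with an arbitrary bounded observable, finding such a point without exceeding the initial cost takes $\tilde\Theta(d^2\epsilon^{-3})$ shots. The upper bound is attained by HATS, a momentum method with a second-order correction that takes two shots per iteration and needs no ancillas. The lower bound holds for a single layer of rotations, once $d$ is polylogarithmic in $1/\epsilon$, even against algorithms that may measure arbitrary states. For circuits of unrestricted depth, the optimal exponent of $1/\epsilon$ is still $3$, and the exponent of $d$ lies between $2$ and $5/2$.

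## 1 Introduction

Variational quantum algorithms are used for ground-state problems, combinatorial optimization and machine learning (Cerezo et al., 2021). A circuit with parameters $\theta\in\mathbb R^d$ prepares a state, and a classical optimizer adjusts $\theta$ to reduce the expectation $f(\theta)$ of an observable. Each run of the circuit, called a shot, returns one random number with mean $f(\theta)$. Since $f$ is non-convex, the usual target is a point with $\|\nabla f(\theta)\|\le\epsilon$.

The parameter-shift rule (Mitarai et al., 2018; Schuld et al., 2019) turns a shot into an unbiased gradient estimate, and stochastic gradient descent (SGD) then needs $O(d^2\epsilon^{-4})$ shots. Many methods have been proposed to reduce the number of shots (see Section 4), but to our knowledge the optimal number has remained unknown. The lower bounds of Harrow and Napp (2021) concern the optimality gap in a convex region. The hard instances of classical non-convex optimization are not expectation values of circuits. In a recent analysis of measurement budgets for stationarity, Qin (2026) lists matching lower bounds as an open question.

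Classical variance reduction evaluates one sample at two consecutive iterates, using importance weights if the sampling distribution depends on the parameter. Neither step is available for a shot. In reinforcement learning, the SHARP algorithm of Salehkaleybar et al. (2022) avoids both. It corrects the momentum with a Hessian-vector product sampled at a uniformly random point between consecutive iterates. It also normalizes its steps, so that the estimation error is controlled at every iteration.

We carry this idea to quantum circuits and prove that the resulting method is optimal. Our results are the following.

- We propose Hessian-Aided Tracking from Shots (HATS). It finds an $\epsilon$-stationary point with $\tilde O(d^2\sqrt\chi\,\epsilon^{-3})$ shots. Here $\chi\le d$ depends only on the circuit layout, and is polylogarithmic for geometrically local circuits of polylogarithmic depth.
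- After initialization, HATS takes two shots per iteration. With high probability every step decreases $f$, and the method recognizes when to stop.
- Every algorithm needs $\tilde\Omega(d^2\epsilon^{-3})$ shots, already when $\chi=1$. The bound allows arbitrary adaptively chosen input states, so it also covers Hadamard tests and shift rules of any order.

Section 2 defines the problem. Section 3 presents the algorithm and both bounds, Section 4 compares them with earlier work, and Section 5 concludes. The paper is theoretical, and its proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations and problem definition

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_i$ for the coordinate vectors. Logarithms are natural.

A circuit $U(\theta)$ is a sequence of layers, each consisting of gates on disjoint sets of qubits. Among the gates are $d$ rotations $\exp(-\mathrm i\theta_jP_j/2)$, where $P_j$ is Hermitian and $P_j^2=I$. Each rotation has its own parameter, and the other gates are fixed. Let $|\psi(\theta)\rangle=U(\theta)|0\cdots0\rangle$.

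A measuring device consumes a state $\sigma$ and returns $Y\in[-1,1]$ with $\mathbb E[Y]=\operatorname{tr}(O\sigma)$. The observable $O$ is unknown and satisfies $\|O\|\le1$. One use of the device is a *shot*, and only classical information is kept between shots. A shot *at $\theta$* is a shot on $|\psi(\theta)\rangle$. The objective is
$$f(\theta)=\langle\psi(\theta)|O|\psi(\theta)\rangle .$$
Given a starting point $\theta_0$, the task is to find $\hat\theta$ such that
$$\|\nabla f(\hat\theta)\|\le\epsilon\qquad\text{and}\qquad f(\hat\theta)\le f(\theta_0).\tag{1}$$
The second condition is what makes this a training problem. On a landscape with a barren plateau (McClean et al., 2018), a random point satisfies the first condition without any measurement.

In each coordinate, $f$ is a linear combination of $1$, $\cos\theta_i$ and $\sin\theta_i$. This gives the parameter-shift rule
$$\partial_if(\theta)=\tfrac12\big[f(\theta+\tfrac\pi2e_i)-f(\theta-\tfrac\pi2e_i)\big].\tag{2}$$
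Applying it twice bounds every entry of $\nabla^2f$ by $1$ in absolute value, so $\|\nabla^2f\|\le d$.

Draw $i\in\{1,\dots,d\}$ and $\varsigma\in\{\pm1\}$ uniformly, and take a shot $Y$ at $\theta+\varsigma\frac\pi2e_i$. Then
$$g(\theta):=d\,\varsigma\,Y e_i\qquad\text{satisfies}\qquad\mathbb E[g(\theta)]=\nabla f(\theta),\quad\|g(\theta)\|\le d.\tag{3}$$

### 2.2 Variance reduction without reusing samples

SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019) need an estimate of $\nabla f(\theta+u)-\nabla f(\theta)$ whose noise is proportional to $\|u\|$. Two independent shots do not provide one, because their noise does not shrink with $u$. SHARP instead uses the identity
$$\nabla f(\theta+u)-\nabla f(\theta)=\mathbb E_{b\sim U(0,1)}\big[\nabla^2f(\theta+bu)\,u\big].\tag{4}$$
The right-hand side is linear in the step and needs only one fresh sample.

Hessian entries can be estimated by shifting twice (Mari et al., 2021). Sampling one entry, with its column drawn in proportion to $|u_j|$, gives an estimate of $\nabla^2f\,u$ of size $d\|u\|_1$. This can be as large as $d^{3/2}\|u\|$. Reaching the optimal rate requires removing the extra $\sqrt d$.

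## 3 The HATS Algorithm

The *light cone* of a gate is the set of input qubits from which a forward path through the circuit reaches that gate. A *block* is a set of rotations that lie in one layer and have pairwise disjoint light cones. Fix a partition of the parameters into $\chi$ blocks. Singletons are blocks, so $\chi=d$ is always possible.

For $u\neq0$, let $u^{(1)},\dots,u^{(\chi)}$ be its restrictions to the blocks, and put $|u|_*=\sum_k\|u^{(k)}\|\le\sqrt\chi\|u\|$. Draw a block $k$ with probability $\|u^{(k)}\|/|u|_*$. Independently, draw an odd integer $M$ with $\mathbb P(M=n)=4/(\pi^2n^2)$ for odd $n\in\mathbb Z$. With $\Omega=2\sqrt{\log(96d/\epsilon)}$, define
$$h(\theta,u):=|u|_*\,\Omega\,\sin\!\Big(\frac{\pi M}2\Big)\;g\Big(\theta+\frac{\pi M}{2\Omega}\,\frac{u^{(k)}}{\|u^{(k)}\|}\Big).\tag{5}$$
This estimate of $\nabla^2f(\theta)u$ costs one shot. Algorithm 1 inserts it in the SHARP recursion. Every call to $g$ or $h$ uses fresh randomness.

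> **Algorithm 1: HATS**
>
> **Input:** initial point $\theta_0$, accuracy $\epsilon$, momentum weight $\alpha$
>
> 1. Set $\eta\gets\alpha/(\Omega\sqrt\chi)$ and $t_{\max}\gets\lfloor4/(\eta\epsilon)\rfloor$.
> 2. Let $v_0$ be the average of $\lceil1/\alpha\rceil$ copies of $g(\theta_0)$.
> 3. For $t=0,\dots,t_{\max}$:
>    - If $\|v_t\|\le3\epsilon/4$, return $\theta_t$.
>    - Set $u_t\gets-\eta\,v_t/\|v_t\|$ and $\theta_{t+1}\gets\theta_t+u_t$.
>    - Draw $b_t\sim U(0,1)$.
>    - Set $v_{t+1}\gets(1-\alpha)\big(v_t+h(\theta_t+b_tu_t,u_t)\big)+\alpha\,g(\theta_{t+1})$.
> 4. Return $\theta_0$.

**Remark 1.** Along a unit direction $u$, the objective can contain frequencies as high as $\|u\|_1$. Within a block, however, the generators have independent measurement outcomes, so almost all of the spectrum lies below $\Omega$. Formula (5) is a differentiation rule for functions with that bandwidth. The algorithm needs to know the blocks, but neither the fixed gates nor $O$.

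### 3.1 Convergence Analysis

We first bound the size and the bias of (5).

**Lemma 1.** For $\epsilon\in(0,1]$, all $\theta$ and all $u\ne0$,
$$\|h(\theta,u)\|\le d\,\Omega\sqrt\chi\,\|u\|,\qquad\big\|\mathbb E[h(\theta,u)]-\nabla^2f(\theta)u\big\|\le\frac\epsilon{16}\,\Omega\sqrt\chi\,\|u\|.$$

**Theorem 1.** Let $\epsilon\in(0,1]$, $\delta\in(0,1/3]$ and $\Lambda=\log(d/(\epsilon\delta))$. Set $\alpha=\epsilon^2/(C_0d^2\Lambda)$, where $C_0$ is a sufficiently large absolute constant. Then Algorithm 1 takes
$$O\big(d^2\sqrt\chi\;\epsilon^{-3}\Lambda^{3/2}\big)$$
shots. With probability at least $1-\delta$, every step decreases $f$ and the output satisfies (1).

**Remark 2.** Salehkaleybar et al. (2022) point out that their recursion controls the error at each iteration, and not only on average over the run. Here that property justifies both the stopping test and the second condition in (1).

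### 3.2 Lower Bound

In the next theorem, the algorithm may send any state to the device, whether or not the circuit can prepare it. This includes entangling the system with ancillas that are measured in a basis chosen before the shot, since those ancillas can be measured first.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Suppose that $\epsilon\in(0,1/2]$,
$$d\ge C\log^2(d/\epsilon)\qquad\text{and}\qquad\epsilon\le c/\sqrt{\log(d/\epsilon)}.$$
Let the circuit consist of one Pauli-$Y$ rotation on each of $d$ qubits. There is a starting point $\theta_0$ such that, for every adaptive randomized algorithm taking at most
$$\frac{c\,d^2}{\epsilon^3\log^{7/2}(d/\epsilon)}$$
shots, some device with outcomes in $\{\pm1\}$ gives
$$\mathbb P\big(\|\nabla f(\hat\theta)\|\le\epsilon\ \text{ and }\ f(\hat\theta)\le f(\theta_0)+c\big)\le\tfrac1{10}.$$

The hard observable confines the low-cost parameters to a chain of about $1/\epsilon$ chambers. Each chamber has a hidden exit, and the only clue to its location is a slope of about $\epsilon$. Reading that slope takes about $d^2/\epsilon^2$ shots.

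Now consider nearest-neighbour circuits of depth $\ell$ on a lattice of fixed dimension $k$. The light cone of a gate meets those of $O(\ell^k)$ other gates in its layer. Greedy colouring of each layer therefore gives $\chi=O(\ell^{k+1})$. The circuit of Theorem 2 belongs to this class.

**Corollary 1.** In the range of Theorem 2, the worst-case number of shots needed to achieve (1) with probability $2/3$ is $\tilde\Theta(d^2\epsilon^{-3})$ for nearest-neighbour circuits of depth $\operatorname{polylog}(d)$. For arbitrary circuits, it lies between $\tilde\Omega(d^2\epsilon^{-3})$ and $\tilde O(d^{5/2}\epsilon^{-3})$.

**Remark 3.** Theorem 2 uses the condition on $f(\hat\theta)$, and its observable is global. We claim no lower bound for finding stationary points of arbitrarily high cost, or for local Hamiltonians. Coherent access to the observable, as in Gilyén et al. (2019), is outside the model. The constants have not been optimized.

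## 4 Related Work

Sweke et al. (2020) analyzed finite-shot training as SGD, Kübler et al. (2020) adapted the number of shots to each coordinate, and Ding et al. (2024) studied random coordinate descent. More recently, Qin (2026) derived sufficient measurement budgets for simultaneous perturbation methods, and Nguyen et al. (2026) proposed variance reduction with cached gradient estimates. Theorem 2 limits every such method in the black-box model of Section 2.

The closest lower bounds are those of Harrow and Napp (2021), who introduced black-box complexity for variational algorithms. They study approximate minimization near the ground state of a simple Hamiltonian, with an oracle that samples its terms. Abbas et al. (2023) bound the cost of estimating a single gradient. Neither result determines how often gradient information must be reacquired along a non-convex training run.

The recursion in Algorithm 1 is that of SHARP, with constant parameters and a stopping test. Identity (4) was used earlier for variance reduction by Shen et al. (2019), Zhang et al. (2020) and Arjevani et al. (2020). Combining these methods with the Hessian shift rule of Mari et al. (2021) already gives $\operatorname{poly}(d)\,\epsilon^{-3}$ shots, so we claim no priority for that exponent in the upper bound. Our contributions are the lower bound and the block estimator (5) that matches its dependence on $d$.

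The interpolation formula behind (5) is classical (Boas, 1954), and Theis (2023) used it as a shift rule. Using distant query points to correct a momentum estimate is related to the extrapolated momentum of He (2024). General methods for noisy function values (Akhavan et al., 2024; Liu et al., 2026) also apply to circuits, with larger exponents of $1/\epsilon$.

| Method | Shots | Circuits |
|---|---|---|
| Noisy zeroth-order method (Liu et al., 2026) | $O(d^2\epsilon^{-9/2})$, omitting smoothness factors | any |
| Single-shot SGD (analysis as in Ghadimi and Lan, 2013) | $O(d^2\epsilon^{-4})$ | any |
| Hessian-aided momentum with entrywise shifts | $\tilde O(d^{5/2}\epsilon^{-3})$ | any |
| HATS (Theorem 1) | $\tilde O(d^2\sqrt\chi\,\epsilon^{-3})$ | $\chi$ blocks |
| Lower bound (Theorem 2) | $\tilde\Omega(d^2\epsilon^{-3})$ | one layer, $\chi=1$ |

*Table 1: Shot complexities. The first three rows specialize general stationarity guarantees to circuits.*

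Our lower bound borrows three classical ideas. Sequentially revealed directions come from Carmon et al. (2020) and Arjevani et al. (2023), hidden valleys from Hubáček and Yogev (2017), and the source of the factor $d^2$ from Shamir (2013). The new difficulty is that a circuit depends on each parameter only through one sinusoid, whereas those constructions use functions that are exactly flat on open sets. We build the required walls from nearly orthogonal projectors on repeated groups of qubits, and tie the groups together with a projector onto the symmetric subspace.

## 5 Conclusion

A Hessian-vector product at a random intermediate point replaces the sample reuse that quantum measurement rules out. With a suitable single-shot estimator, it trains shallow circuits in $\tilde O(d^2\epsilon^{-3})$ shots, and no choice of input states improves this by more than logarithmic factors. The exponent of $1/\epsilon$ is optimal at every depth. The remaining factor $\sqrt d$ for deep circuits is open.

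## Appendix A: Proof of Theorem 1

### A.1 Proof of Lemma 1

The bound on $\|h\|$ follows from (3) and $|u|_*\le\sqrt\chi\|u\|$.

For a bounded function $\varphi$ on $\mathbb R$, define
$$\mathcal D\varphi=\Omega\,\mathbb E\big[\sin(\pi M/2)\,\varphi(\pi M/(2\Omega))\big].$$
The Fourier series of the triangle wave states that
$$\sum_{n>0\text{ odd}}\frac{\sin(\pi n/2)\sin(nx)}{n^2}=\frac{\pi x}4\qquad\text{for }|x|\le\frac\pi2.$$
Taking $x=\pi\omega/(2\Omega)$ shows that $\mathcal D\varphi=\varphi'(0)$ whenever $\varphi(s)=e^{\mathrm i\omega s}$ and $|\omega|\le\Omega$.

Fix any point $\theta'$ and a unit vector $\bar u$ supported on one block. Write $U(\theta')=WV$, where $V$ ends with the layer containing the block. Put
$$\phi=V|0\cdots0\rangle,\qquad O'=W^\dagger OW,\qquad G=\sum_j\bar u_jP_j.$$
Then
$$\varphi(s):=f(\theta'+s\bar u)=\langle\phi|e^{\mathrm isG/2}O'e^{-\mathrm isG/2}|\phi\rangle .$$

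The operators $V^\dagger P_jV$ of the block act on disjoint light cones, and the input is a product state. Hence the $\pm1$ outcomes of the commuting observables $P_j$ are independent in the state $\phi$. Let $\tilde\phi$ be the projection of $\phi$ onto the eigenspaces of $G$ with eigenvalues within $\Omega$ of $\langle\phi|G|\phi\rangle$. Hoeffding's inequality gives
$$\|\phi-\tilde\phi\|\le\zeta:=\sqrt2\,e^{-\Omega^2/4}=\frac{\sqrt2\,\epsilon}{96d}.$$

Define $\tilde\varphi$ like $\varphi$, with $\tilde\phi$ in place of $\phi$. Its frequencies are half-differences of retained eigenvalues, so they lie in $[-\Omega,\Omega]$. Thus $\mathcal D\tilde\varphi=\tilde\varphi'(0)$.

Replacing $\phi$ by $\tilde\phi$ changes the expectation of an operator $X$ by at most $2\zeta\|X\|$. Since $\|\frac12[G,O']\|\le\|G\|\le\sqrt d$, we obtain
$$|\mathcal D\varphi-\varphi'(0)|\le\Omega\sup_s|\varphi(s)-\tilde\varphi(s)|+|\varphi'(0)-\tilde\varphi'(0)|\le2\zeta(\Omega+\sqrt d)\le4\zeta\Omega\sqrt d.$$

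By (2), each coordinate of $s\mapsto\nabla f(\theta+s\bar u)$ is half the difference of two such functions $\varphi$. The error of the whole vector is therefore at most $4\zeta\Omega d\le\epsilon\Omega/16$. Summing over the blocks with weights $\|u^{(k)}\|$ proves the bound on the bias. ∎

### A.2 Estimation error and descent

Let $\mathcal E_t=v_t-\nabla f(\theta_t)$. Let $h_t$ and $g_t$ be the two estimates drawn in iteration $t$, and let $\mathbb E_t$ denote expectation given the history before $b_t$ is drawn. The update gives
$$\mathcal E_{t+1}=(1-\alpha)\mathcal E_t+W_t+B_t,$$
where
$$W_t=(1-\alpha)(h_t-\mathbb E_th_t)+\alpha\big(g_t-\nabla f(\theta_{t+1})\big),$$
$$B_t=(1-\alpha)\big(\mathbb E_th_t-\nabla f(\theta_{t+1})+\nabla f(\theta_t)\big).$$
After the algorithm stops, we continue this recursion with $W_t=B_t=0$.

We have $\Omega\sqrt\chi\|u_t\|=\alpha$. Hence (3), (4) and Lemma 1 yield
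$$\mathbb E_tW_t=0,\qquad\|W_t\|\le4d\alpha,\qquad\|B_t\|\le\alpha\epsilon/16 .$$

Fix $t$ and unroll the recursion. The terms $B_s$ contribute at most $\epsilon/16$ to $\|\mathcal E_t\|$. The initial error is a sum of $n=\lceil1/\alpha\rceil$ independent centred vectors of norm at most $2d/n$. The rest of $\mathcal E_t$ is therefore a sum of martingale differences whose squared norm bounds add up to at most
$$\frac{4d^2}n+16d^2\alpha^2\sum_{s\ge0}(1-\alpha)^{2s}\le20d^2\alpha .$$

We use Theorem 3.5 of Pinelis (1994): martingale differences $Z_s$ in a Euclidean space with $\|Z_s\|\le c_s$ satisfy
$$\mathbb P\Big(\Big\|\sum_sZ_s\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_sc_s^2}\Big).$$
With $x=\epsilon/16$ and a union bound,
$$\mathbb P\Big(\max_{t\le t_{\max}}\|\mathcal E_t\|>\frac\epsilon8\Big)\le2(t_{\max}+1)\,e^{-C_0\Lambda/10240}\le\delta .$$
The last inequality holds for large $C_0$, because $\Lambda\ge1$, $e^{-\Lambda}\le\delta$ and $t_{\max}+1=O(C_0e^{5\Lambda})$.

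Suppose that all these errors are at most $\epsilon/8$. Whenever the algorithm takes a step,
$$f(\theta_{t+1})-f(\theta_t)\overset{(a)}\le-\eta\big(\|v_t\|-\|\mathcal E_t\|\big)+\frac{d\eta^2}2\overset{(b)}\le-\frac{\eta\epsilon}2 .$$
Step (a) uses $\|\nabla^2f\|\le d$. Step (b) uses $\|v_t\|>3\epsilon/4$ and $d\eta\le\epsilon/4$.

Since $|f|\le1$, the algorithm cannot take $t_{\max}+1$ such steps. It therefore returns some $\theta_t$ from within the loop, with $\|\nabla f(\theta_t)\|\le7\epsilon/8$ and $f(\theta_t)\le f(\theta_0)$. The number of shots is at most $\lceil1/\alpha\rceil+2(t_{\max}+1)$, which has the stated order. ∎

## Appendix B: Proof of Theorem 2

Set $L=d/\epsilon$ and
$$\rho=2^{-5},\qquad r=2^{-10},\qquad a=r/16,\qquad\tau=a^2/1440,\qquad\lambda=L^{-6},\qquad\nu=L^{-5},$$
$$m=\lceil90r^{-4}\log L\rceil,\qquad D=\Big\lfloor\frac d{3(m+1)}\Big\rfloor,\qquad K=\Big\lfloor\frac{\tau r}{400\,\epsilon\sqrt{m+1}}\Big\rfloor .$$
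For $C$ large and $c\le\tau$ small, the hypotheses make $L$ larger than any prescribed absolute constant. They also give $D\ge\max\{200\log L,\,2000\}$ and $4\le K\le1/\epsilon$.

We show that $N=\lfloor K^3D^2/4\rfloor$ shots do not suffice. This number has the order stated in the theorem, and $N\le L^3$. Lemmas 2–4, used below, are proved in Appendix C.

### B.1 The observable

A *cell* is a group of $D$ qubits. With parameters $y\in\mathbb R^D$, it is in the state
$$|y\rangle=\bigotimes_i\big(\cos(y_i/2)|0\rangle+\sin(y_i/2)|1\rangle\big).$$
Put $q_z(y)=|\langle z|y\rangle|^2$. Distances between cell parameters are Euclidean distances modulo $2\pi$.

We use three *registers*, indexed modulo $3$. Each consists of one *pointer cell* and $m$ *test cells*. The observable ignores any remaining qubits. We write $\langle X\rangle$ for the expectation of $X$ in $|\psi(\theta)\rangle$.

Consider measuring the projector $|z\rangle\langle z|$ on each test cell of a register. Let $T(z,\varrho)$ be the projector onto the event that at most $\varrho^2m/4$ of these measurements fail.

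A *key* is an element of $\{\pm\rho/\sqrt D\}^D$. Two keys are *far* if they differ in at least $D/4$ coordinates, in which case their distance is at least $\rho$. Let $w_0=w_1$ be the all-positive key, and let $w_2,\dots,w_{K+1}$ be independent uniform keys. Key $w_j$ belongs to register $j$. A sequence of keys is *separated* if any two of its keys that belong to the same register are far.

On register $j$, define
$$T_j=T(w_j,r),\qquad S_j=T(0,1/4),\qquad Q_j=|w_j\rangle\langle w_j|\ \text{ on the pointer cell}.$$
Let $\Pi$ project onto the states that are invariant under permutations of the $m+1$ cells within each register. The observable is
$$O=\frac14(I-\Pi)-\frac\tau K\hat R,\qquad\hat R=\sum_{j=1}^KT_{j-1}T_j\,(S_{j+1}-T_{j+1})\,(2K+2j+Q_j+Q_{j+1}).\tag{6}$$

The four factors of each summand act on disjoint qubits, and the last has norm at most $6K$. Hence summand $j$ lies between $-6KT_j$ and $6KT_j$. For separated keys, Lemma 3(ii) gives $\sum_jT_j\preceq6I$. Therefore
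$$\|\hat R\|\le36K,\qquad\|O\|\le1/2.\tag{7}$$
The device is the two-outcome measurement $(I\pm O)/2$.

Write $t_j=\langle T_j\rangle$, $s_j=\langle S_j\rangle$, $q_j=\langle Q_j\rangle$ and $A_j=2K+2j+q_j+q_{j+1}$. The numbers $A_j$ increase with $j$ and are at most $6K$. Since the state is a product state,
$$R(\theta):=\langle\hat R\rangle=\sum_{j=1}^Kt_{j-1}t_j(s_{j+1}-t_{j+1})A_j.\tag{8}$$

At $\theta_0$, all cells of registers $0$, $1$ and $2$ have parameters $w_0$, $w_1$ and $0$, respectively. There $\langle\Pi\rangle=t_0=t_1=s_2=1$. For separated keys, Lemma 3(i) gives $t_j\le\lambda$ for every $j\ge2$. Hence $R(\theta_0)\ge2K$ and $f(\theta_0)\le-2\tau$.

### B.2 Stationary points lie at the end of the chain

**Claim.** Suppose that the keys are separated, $f(\theta)\le-\tau$ and $t_K(\theta)<1/7$. Then $\|\nabla f(\theta)\|>\epsilon$.

*Proof.* By (6) and (7), we have $R(\theta)\ge K$ and $\langle I-\Pi\rangle\le144\tau$.

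Let $y$ be the parameter of a pointer cell and $y'$ that of a test cell in the same register. Since $\Pi\preceq(I+\mathrm{SWAP})/2$ for this pair, Lemma 2(i) gives
$$144\tau\ge\frac{1-q_y(y')}2\ge\frac{\min\{\operatorname{dist}(y,y'),1\}^2}{10}.$$
Thus every test cell is within distance $a$ of its pointer.

To *move a register toward a key $w$* means to translate all its cells with the common unit velocity $(w-y)/\|w-y\|$, where $y$ is its pointer. This direction has norm $\sqrt{m+1}$ in $\mathbb R^d$. The move applies the same unitary to every cell of the register, so $\langle\Pi\rangle$ is constant. Denote the derivative along the move by a dot. It suffices to find a move with $\dot R\ge r/200$, since then
$$\|\nabla f(\theta)\|\ge\frac{\tau r}{200K\sqrt{m+1}}\ge2\epsilon.$$

We first discard negligible factors. The vectors $\partial_i\psi$ are orthogonal and have norm $1/2$, so $\|\dot\psi\|=\sqrt{m+1}/2$. By Cauchy–Schwarz, the expectation $p$ of any projector satisfies
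$$|\dot p|\le\sqrt{(m+1)\min\{p,1-p\}}.$$
We may therefore replace any of the quantities $t_j,s_j$ in (8) that lie within $\lambda$ of $0$ or $1$ by those constants. This changes $R$ and $\dot R$ by $O(K^2\sqrt{(m+1)\lambda})=O(1/L)$. We write $\approx$ for equality up to this error.

Let $J$ be the set of indices $j$ for which the pointer of register $j$ is within $3r$ of $w_j$. Since $6r<\rho$, the set $J$ has at most one element in each residue class modulo $3$. Lemma 3(i) gives $t_j\le\lambda$ for $j\notin J$. For $j\in J$ it gives $s_j\ge1-\lambda$, because $\rho+3r+a\le1/8$.

Summand $j$ of (8) therefore survives only if $j-1,j\in J$. Some summand survives, since $R\ge K$. Let $j$ be the smallest such index. The only other possible survivor is summand $j+1$. If $j=K$, then $K\le6Kt_K+O(1/L)$, contradicting $t_K<1/7$. So $j<K$.

Let $y$ now be the pointer of register $j+1$. There are three cases.

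*Case 1: $j+1\notin J$.* Here $R\approx t_{j-1}t_js_{j+1}A_j$, so $t_{j-1}t_js_{j+1}\ge1/7$. By Lemma 3(i), some test cell of register $j+1$ is within $1/2$ of the origin. We may thus choose representatives so that all cells of this register have norm at most $1/2+2a$. In particular, $3r<\|w_{j+1}-y\|\le1$.

Move this register toward $w_{j+1}$. Lemma 2(ii) gives $\dot q_{j+1}\ge3r/7$. If all its test cells have norm at most $1/8$, we replace $s_{j+1}$ by $1$. Otherwise every test cell $y'$ has $\|y'\|\ge1/8-2a$, and
$$\|(w_{j+1}-y)-(0-y')\|\le\rho+a\le\|y'\|/3.$$
Lemmas 2(ii) and 3(i) then give $\dot s_{j+1}\ge0$. In both situations, $\dot R\ge3r/49-O(1/L)$.

*Case 2: $r/4<\operatorname{dist}(y,w_{j+1})\le3r$.* Now $J=\{j-1,j,j+1\}$, and
$$R\approx t_j\big[t_{j-1}(1-t_{j+1})A_j+t_{j+1}A_{j+1}\big].\tag{9}$$
Consequently $p:=t_j[t_{j-1}(1-t_{j+1})+t_{j+1}]\ge1/7$.

Move register $j+1$ toward $w_{j+1}$. Each of its test cells satisfies $\|w_{j+1}-y'\|\ge r/4-a=3a\ge3\|y-y'\|$. Lemmas 2(ii) and 3(i) therefore give $\dot t_{j+1}\ge0$ and $\dot q_{j+1}\ge r/28$. Both $A_j$ and $A_{j+1}$ have derivative $\dot q_{j+1}$, so
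$$\dot R\approx p\,\dot q_{j+1}+t_j\dot t_{j+1}(A_{j+1}-t_{j-1}A_j)\ge r/196 .$$

*Case 3: $\operatorname{dist}(y,w_{j+1})\le r/4$.* Formula (9) holds again, and now $t_{j+1}\ge1-\lambda$. Thus $R\approx t_jA_{j+1}$ and $t_j\ge1/7$.

The pointer of register $j+2$ is within $3r$ of $w_{j-1}$, so its distance from $w_{j+2}$ lies between $3r$ and $1$. Moving this register toward $w_{j+2}$ gives $\dot R\approx t_j\dot q_{j+2}\ge3r/49$.

In every case $\dot R\ge r/200$ when $L$ is large enough. ∎

### B.3 Reaching the end takes many shots

A state $\sigma$ *touches* $w_j$ if $\operatorname{tr}(\sigma T_j)\ge\nu$. By the Claim, for separated keys, a successful output gives a state $|\psi(\hat\theta)\rangle$ that touches $w_K$. We treat this state as a last, unanswered query. We also fix the algorithm's random bits, and average over them at the end.

For $1\le k\le K$, let $O^{(k)}$ be obtained from (6) by setting $T_j=0$ for all $j>k$. It has three properties.

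1. If $w_0,\dots,w_k$ are separated, then $\|O^{(k)}\|\le1/2$, by the proof of (7).
2. It does not depend on $w_{k+2},w_{k+3},\dots$, and it depends on $w_{k+1}$ only through the term $-\frac\tau KT_{k-1}T_kS_{k+1}Q_{k+1}$.
3. If $\sigma$ touches no $w_j$ with $j>k$, then $|\operatorname{tr}\sigma(O-O^{(k)})|\le K\nu$. Indeed, the difference has at most $K$ terms, each lying between $-6\tau T_j$ and $6\tau T_j$ for some $j>k$.

We compare the real run with an *ideal run* that maintains a level $k$, initially $1$. When a query touches $w_{k+1}$, the level rises by one. The run halts if the level is now $K$, or if the keys up to the current level are not separated. Otherwise the query is answered using $O^{(k)}$ for the current level $k$. We bound four exceptional events.

**The keys are not separated.** By Hoeffding's inequality, this has probability at most $(K+2)^2e^{-D/8}\le0.01$.

**A query submitted at level $k$ touches some $w_j$ with $j\ge k+2$.** The ideal run has not yet used these keys, so they are conditionally uniform. By Lemma 3(iii), this event has probability at most $(N+1)KL^{-5}e^{-D/16}\le0.01$.

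**The ideal run reaches level $K$.** Put $n_0=K^2D^2$. Call a level *short* if the run advances from it after giving at most $n_0$ answers there.

Condition on the history and on $w_0,\dots,w_k$ at the moment a level $k<K$ is entered without halting, before its first answer. The key $w=w_{k+1}$ is still uniform. Consider an auxiliary run that gives the next $n_0$ answers using $O^{(k)}$, whatever is touched, extending the algorithm arbitrarily if it stops. Let $\mathbf Y$ be these answers and $P_w$ their law given $w$. If the level is short, one of the $n_0+1$ queries determined by $\mathbf Y$ touches $w$.

Let $w^{i}$ be $w$ with coordinate $i$ negated, and let $w(i)$ denote that coordinate. Then
$$I(w;\mathbf Y)\overset{(a)}\le\sum_{i=1}^DI\big(w(i);\mathbf Y\mid(w(l))_{l\ne i}\big)\overset{(b)}\le\frac12\sum_{i=1}^D\mathbb E\,\mathrm{KL}(P_w\|P_{w^{i}})\overset{(c)}\le\frac12\cdot n_0\cdot\frac43\cdot\frac{\tau^2}{K^2D}\le\tau^2D .$$

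(a) This follows from the chain rule and the independence of the coordinates of $w$.

(b) The conditional information equals $\mathbb E\,\mathrm{KL}\big(P_w\,\|\,\frac12(P_w+P_{w^i})\big)$, and KL is convex in its second argument.

(c) Two $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$ have divergence at most $\frac43(\mu-\mu')^2$. By property 2, for a fixed query, negating coordinate $i$ changes the mean by
$$\frac\tau K\operatorname{tr}\sigma'\big(|w\rangle\langle w|-|w^i\rangle\langle w^i|\big).$$
Here $\sigma'$ is the unnormalized state of the pointer cell after applying the projector $T_{k-1}T_kS_{k+1}$, and it does not depend on $i$. Apply the chain rule for KL, and then Lemma 4 to each query.

Under the product of the marginals of $w$ and $\mathbf Y$, Lemma 3(iii) bounds the probability of a touch by $(n_0+1)L^{-5}e^{-D/16}\le e^{-D/16}$. By data processing, an event with probability $p$ under the joint law and $p'$ under the product law satisfies $p\log(1/p')\le I(w;\mathbf Y)+\log2$. Hence
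$$\mathbb P(\text{level }k\text{ is short})\le\frac{16(\tau^2D+\log2)}D\le0.01 .$$

At most $N/n_0\le K/4$ levels can receive more than $n_0$ answers. Reaching level $K$ therefore requires at least $K-1-K/4\ge K/2$ short levels. By Markov's inequality, this has probability at most $0.02$.

**The real and ideal answers differ.** Outside the first two events, no query touches a key above the level at which it is answered. By property 3, we can couple the two runs so that the additional probability of a disagreement is at most $NK\nu\le1/L\le0.01$.

Outside these four events, the runs coincide and the final level is below $K$. The output then does not touch $w_K$, so the algorithm fails. Thus the keys are separated and the algorithm succeeds with probability at most $0.04$, while the keys are separated with probability at least $0.99$. After averaging over the algorithm's random bits, some separated sequence of keys gives success probability at most $1/10$. ∎

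## Appendix C: Supplemental Lemmas

**Lemma 2.**

(i) If $y$ and $z$ are at distance $\Delta$, then $q_z(y)\le e^{-\Delta^2/4}$ and
$$\min\{\Delta,1\}^2/5\le1-q_z(y)\le\Delta^2/4.$$

(ii) Let $x=z-y$ with $0<\|x\|\le1$, and suppose that $\|x'-x\|\le\|x\|/3$. Then the derivative of $q_z$ at $y$ in the direction $x'/\|x'\|$ is at least $\|x\|/7$.

*Proof.* Choose representatives such that $x=z-y$ has all coordinates in $[-\pi,\pi]$. Then $q_z(y)=\prod_i\cos^2(x_i/2)$. Part (i) follows from $1-s^2\le\cos^2s\le e^{-s^2}$ for $|s|\le\pi/2$, together with $1-e^{-s}\ge7s/8$ for $0\le s\le1/4$.

For (ii), we have $\partial_iq_z(y)=q_z(y)\tan(x_i/2)$ and $|\tan(x_i/2)-x_i/2|\le|x_i|/20$. Moreover,
$$\Big\langle\frac{x'}{\|x'\|},x\Big\rangle\ge\frac{\frac23\|x\|^2}{\frac43\|x\|}=\frac{\|x\|}2 .$$
Since $q_z(y)\ge3/4$, the derivative is at least $\frac34(\frac14-\frac1{20})\|x\|\ge\|x\|/7$. ∎

**Lemma 3.** With the constants of Appendix B, the following hold in any one register.

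(i) Let $\varrho\in\{r,1/4\}$. The expectation $\langle T(z,\varrho)\rangle$ is a nondecreasing function of the overlaps $q_z(y')$ of the test cells. It is at least $1-\lambda$ if all test cells are within $\varrho/2$ of $z$. It is at most $\lambda$ if all are at distance at least $2\varrho$ from $z$.

(ii) The sum of $T(w,r)$ over at most $1/\lambda$ pairwise far keys has norm at most $2$.

(iii) For any state $\sigma$ and a uniform key $w$,
$$\mathbb P\big(\operatorname{tr}(\sigma T(w,r))\ge\nu\big)\le L^{-5}e^{-D/16}.$$

*Proof.* (i) The measurements on the test cells fail independently with probabilities $1-q_z(y')$, which gives monotonicity. By Lemma 2(i), these probabilities are at most $\varrho^2/16$ in the first situation and at least $4\varrho^2/5$ in the second. Both differ from $\varrho^2/4$ by at least $3\varrho^2/16$. Hoeffding's inequality bounds the probability of the exceptional outcome by $e^{-mr^4/15}\le\lambda$.

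(ii) Put $\kappa=r^2/4$. The projector $T(w,r)$ is a sum of at most $(e/\kappa)^{\kappa m}$ tensor products of projectors, one for each allowed set of failures. Each of these has the factor $|w\rangle\langle w|$ on all but at most $\kappa m$ cells. For far keys, Lemma 2(i) gives $|\langle w|w'\rangle|\le e^{-\rho^2/8}$. Since $\kappa=2^{-22}$ and $\rho^2/8=2^{-13}$,
$$\|T(w,r)\,T(w',r)\|\le(e/\kappa)^{2\kappa m}e^{-(1-2\kappa)m\rho^2/8}\le e^{-10^{-4}m}\le\lambda .$$
Arrange the $n\le1/\lambda$ projectors in a block row $V$, so that their sum is $VV^\dagger$. The matrix $V^\dagger V$ has diagonal blocks of norm at most $1$ and off-diagonal blocks of norm at most $\lambda$. Its norm is therefore at most $1+n\lambda\le2$.

(iii) Among the keys with $\operatorname{tr}(\sigma T(w,r))\ge\nu$, choose a maximal pairwise far family. It has at most $2/\nu$ members, since otherwise $\lfloor2/\nu\rfloor+1\le1/\lambda$ of them would contradict (ii). Every other such key differs from some member in fewer than $D/4$ coordinates. By Hoeffding's inequality, the probability in question is at most $2L^5e^{-D/8}$. This is at most $L^{-5}e^{-D/16}$ because $D\ge200\log L$. ∎

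**Lemma 4.** Let $w$ be a key, and let $\sigma'\succeq0$ act on one cell with $\operatorname{tr}\sigma'\le1$. Then
$$\sum_{i=1}^D\Big(\operatorname{tr}\sigma'\big(|w\rangle\langle w|-|w^{i}\rangle\langle w^{i}|\big)\Big)^2\le\frac1D .$$

*Proof.* Put $\beta=\rho/\sqrt D$. We can write $|w^i\rangle=\cos\beta\,|w\rangle+\sin\beta\,|\xi_i\rangle$, where $|\xi_i\rangle$ is $|w\rangle$ with qubit $i$ replaced by an orthogonal state. The vectors $|\xi_1\rangle,\dots,|\xi_D\rangle$ are orthonormal. Expanding the projector shows that the $i$-th trace has absolute value at most $\beta^2+2\beta|\langle\xi_i|\sigma'|w\rangle|$. By Bessel's inequality, the sum of squares is at most
$$2D\beta^4+8\beta^2\,\big\|\sigma'|w\rangle\big\|^2\le\frac{10\rho^2}D\le\frac1D .\qquad∎$$
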